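\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\SM}{\mathcal{SM}_{A,\AP}}
\newcommand{\KM}{\mathcal{KM}_{A,\AP}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}

\title{A One-Functor Proof that Simplicial Models are Equivalent\\
to Local Proper Kripke Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge among $n+1$ agents can be described by a Kripke model, or by a labeled
chromatic simplicial complex that is pure of dimension $n$. Goubault, Ledent and
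Rajsbaum proved that the two descriptions give equivalent categories, provided
that the Kripke models are local and proper. We give a simpler proof of their
theorem. Rather than building two functors and examining both composites, we use
only the functor that takes a complex to its facets. A single equation shows that
it is bijective on morphisms, and a single formula shows that it reaches every
local proper Kripke model up to isomorphism. The same argument covers frames and
models, finite or infinite.
\end{abstract}

\section{Introduction}

A Kripke model lists the global states of a system and says which of them look
alike to each agent. A \emph{simplicial model} lists the local states of the
agents and says which of them can occur together. The main theorem of Goubault,
Ledent and Rajsbaum~\cite[Theorems~1 and~2]{GLR18} is that simplicial models form
a category equivalent to that of \emph{local proper} Kripke models, and likewise
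for the underlying complexes and proper frames. This is what lets them apply
dynamic epistemic logic (DEL) to the complexes of distributed
computability~\cite{HKR}.

Our goal is to prove this theorem with fewer verifications. Write $X_a$ for the
vertex of agent~$a$ in a facet $X$, and consider the equation
\[
  g(X_a)=f(X)_a
\]
between a map $g$ of vertices and a map $f$ of facets. Given $g$, it defines $f$.
Given $f$, it defines $g$ exactly when $X_a=Y_a$ implies $f(X)_a=f(Y)_a$, and this
is the definition of a morphism of Kripke frames. So the two sides have the same
morphisms, and all that remains is to present the states of a local proper Kripke
model as the facets of some complex.

The theorem is elementary, and the simplification lies in the structure of its
proof. Earlier proofs solve the above equation only for complexes that were built
from Kripke models. They must then show separately that an arbitrary complex is
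naturally isomorphic to the one rebuilt from its Kripke model. We solve the
equation for arbitrary complexes, which is no harder. That second comparison is
then unnecessary, and so are the hand verifications of naturality and of the
functoriality of the inverse construction.

\paragraph*{Related work.}
The proof in~\cite{GLR18} defines a functor in each direction, considers the two
composites, and then goes through the constructions again to add labels. The
shortest account that we know is that of van Ditmarsch, Goubault, Ledent and
Rajsbaum~\cite[Section~3.3]{DGLR}. It gives the two translations on objects, and
quotes from~\cite{GLR18} that they are mutually inverse. From it we take the
notation $X_a$ and the use of equivalence classes of states as vertices. Tagging a
class with its agent comes from~\cite{GLR22}, where the two-functor argument is
written out in detail for complexes that need not be pure. The versions for
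semi-simplicial sets~\cite{GKLR}, hypergraphs~\cite{GKL} and belief
models~\cite{Sink} also start from a pair of functors. We do not reprove these
extensions.

The idea of reading a state as the tuple of its equivalence classes is older.
Lomuscio and Ryan~\cite{LR} use it to compare Kripke models with interpreted
systems, and Porter~\cite{Porter} makes their comparison categorical. Vertices are
recovered in a similar way from the chamber systems of Tits~\cite{Tits}. The
criterion for equivalence that we use is a textbook one~\cite{MacLane}. We claim
none of these ingredients, only their arrangement into a proof with fewer steps.

\section{Simplicial models through their facets}
\label{sec:main}

We first recall the two categories of~\cite{GLR18}, and then prove that they are
equivalent. Fix a set $A$ of $n+1$ agents, where $n\geq 0$, and a set $\AP$ of
atomic propositions which is a disjoint union of sets $\AP_a$, $a\in A$.
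In~\cite{GLR18}, $\AP_a$ consists of propositions $p_{a,x}$ with $x$ in a
countable set of values. Here the sets $\AP_a$ are arbitrary and may be empty.
Models may be infinite or empty.

\paragraph{Simplicial models.}
A \emph{simplicial complex} $C$ is a family of non-empty finite sets, its
\emph{simplexes}, closed under taking non-empty subsets. Its \emph{vertices} are
the elements of its simplexes, and its \emph{facets} are its maximal simplexes.
A \emph{simplicial model} $M=\la C,\chi,\ell\ra$ gives each vertex $v$ of a complex
$C$ a color $\chi(v)\in A$ and a label $\ell(v)\subseteq\AP_{\chi(v)}$. The complex
must be \emph{chromatic} (no color is repeated in a simplex) and \emph{pure of
dimension $n$} (every facet has $n+1$ vertices).

Thus a facet $X$ has exactly one vertex $X_a$ of each color $a$. Since simplexes
have bounded size, each lies in a facet. In particular, every vertex of color $a$
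is $X_a$ for some facet $X$.

A \emph{morphism} of simplicial models is a map of vertices that sends simplexes to
simplexes and preserves colors and labels. This defines the category $\SM$.

\paragraph{Kripke models.}
A \emph{Kripke model} $N=\la S,\sim,L\ra$ has a set $S$ of states, an equivalence
relation $\sim_a$ on $S$ for each agent $a$, and a set $L(s)\subseteq\AP$ for each
state $s$. We write $[s]_a$ for the $\sim_a$-class of $s$, and put
$L_a(s)=L(s)\cap\AP_a$, so that giving $L$ is the same as giving all the $L_a$.
The model is \emph{local} if $s\sim_a t$ implies $L_a(s)=L_a(t)$. It is
\emph{proper} if $s=t$ whenever $s\sim_a t$ for all $a$.

A \emph{morphism} $f:N\to N'$ is a map of states such that $s\sim_a t$ implies
$f(s)\sim'_a f(t)$, and $L'(f(s))=L(s)$. The local proper Kripke models and their
morphisms form the category $\KM$.

\paragraph{The equivalence.}
The only general fact that we need is the usual criterion for an
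equivalence~\cite[Section~IV.4, Theorem~1]{MacLane}. Its proof is purely formal,
and we include it for completeness. A functor $F$ is \emph{fully faithful} if every
morphism $F(M)\to F(M')$ equals $F(g)$ for exactly one $g:M\to M'$.

\begin{lemma}\label{lem:criterion}
Let $F$ be a fully faithful functor. Suppose that for each object $N$ of its target
we are given an object $G(N)$ of its source and an isomorphism
$\eta_N:N\to F(G(N))$. Then $F$ is an equivalence of categories.
\end{lemma}

\begin{proof}
For $h:N\to N'$, define $G(h)$ by $F(G(h))=\eta_{N'}\circ h\circ\eta_N^{-1}$.
Uniqueness makes $G$ a functor, and the defining equation says that $\eta$ is
natural. Define $\theta_M:M\to GF(M)$ by $F(\theta_M)=\eta_{F(M)}$. Its inverse is
the preimage of $\eta_{F(M)}^{-1}$, and its naturality squares commute because the
faithful functor $F$ sends them to those of $\eta$.
\end{proof}

\begin{theorem}[Goubault, Ledent and Rajsbaum]\label{thm:main}
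The category $\SM$ of simplicial models is equivalent to the category $\KM$ of local
proper Kripke models.
\end{theorem}

\begin{proof}
\emph{Step 1: the functor.}
For a simplicial model $M$, let $F(M)$ be the Kripke model whose states are the
facets of $M$, with
\begin{equation}\label{eq:F}
  X\sim_a Y\iff X_a=Y_a,
  \qquad\qquad
  L_a(X)=\ell(X_a).
\end{equation}
It is local because $X_a$ determines $L_a(X)$, and proper because the vertices $X_a$
determine $X$. A morphism $g:M\to M'$ sends a facet $X$ to a simplex with all the
colors, hence to a facet, and $g(X)_a=g(X_a)$. So by~\eqref{eq:F} the map
$F(g):X\mapsto g(X)$ is a morphism of Kripke models. Taking images respects
identities and composition, so $F$ is a functor.

\smallskip
\emph{Step 2: morphisms.}
Let $f:F(M)\to F(M')$ be a morphism. A morphism $g:M\to M'$ satisfies $F(g)=f$ if and
only if
\begin{equation}\label{eq:key}
  g(X_a)=f(X)_a\qquad\text{for all facets $X$ and agents $a$.}
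\end{equation}
Every vertex of color $a$ is some $X_a$, and $X_a=Y_a$ implies $f(X)_a=f(Y)_a$ since
$f$ preserves $\sim_a$. Hence exactly one map of vertices $g$
satisfies~\eqref{eq:key}. This map preserves colors. It sends each facet $X$ onto
$f(X)$, and therefore simplexes to simplexes. It preserves labels, because
\[
  \ell'(g(X_a))=L'_a(f(X))=L_a(X)=\ell(X_a).
\]
Thus $F$ is fully faithful.

\smallskip
\emph{Step 3: objects.}
Let $N=\la S,\sim,L\ra$ be local and proper. For $s\in S$, put
\[
  \hat s=\{\,(a,[s]_a,L_a(s))\mid a\in A\,\}.
\]
Color each triple by its first entry and label it by its third. Every $\hat s$ has
one element of each color, so the non-empty subsets of the sets $\hat s$ form a
simplicial model $G(N)$ whose facets are exactly the $\hat s$. We have
\begin{equation}\label{eq:hat}
  s\sim_a t\iff \hat s_a=\hat t_a,
  \qquad\qquad
  L_a(s)=\ell(\hat s_a),
\end{equation}
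where the implication from left to right uses locality. If $\hat s=\hat t$, then
$s\sim_a t$ for all $a$, and $s=t$ by properness. So $s\mapsto\hat s$ is a bijection
from states to facets, and comparing~\eqref{eq:hat} with~\eqref{eq:F} shows that it
is an isomorphism $N\to F(G(N))$. Lemma~\ref{lem:criterion} concludes the proof.
\end{proof}

This is the same equivalence as in~\cite{GLR18}. Indeed, $X_a=Y_a$ is another way to
write their condition $a\in\chi(X\cap Y)$, so $F$ is their functor. The inverse
supplied by Lemma~\ref{lem:criterion} sends a morphism $h$ to the map
$\hat s_a\mapsto\widehat{h(s)}_a$, by~\eqref{eq:key}, and is their functor $G$ up to
the names of the vertices.

The theorem for \emph{Kripke frames}, which are Kripke models without $L$, needs no
separate argument.

\begin{corollary}\label{cor:frames}
Pure chromatic complexes of dimension $n$ colored by $A$, with color-preserving
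simplicial maps, form a category equivalent to that of proper Kripke frames over $A$.
\end{corollary}

\begin{proof}
Take $\AP=\emptyset$. All conditions on labels, including locality, become vacuous.
\end{proof}

In~\cite{GLR18} the dimension $n$ is explicit for models and implicit for frames. It
cannot be omitted when $n\geq 1$. Two one-vertex complexes of different colors have
no morphism in either direction, whereas any two frames have a constant or empty
morphism in at least one direction.

\begin{example}
Take two agents $a,b$, no atomic propositions, and states $1,2,3$ whose only
non-singleton classes are given by $1\sim_a 2$ and $2\sim_b 3$. Step~3 produces the
following path, where empty labels are left out.
\begin{center}
\begin{tikzpicture}[v/.style={draw,thick,circle,inner sep=0pt,minimum size=8pt}]
\node[v,fill=black,label=below:{$(b,\{1\})$}]   (p) at (0,0)   {};
\node[v,fill=white,label=below:{$(a,\{1,2\})$}] (q) at (2.6,0) {};
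\node[v,fill=black,label=below:{$(b,\{2,3\})$}] (r) at (5.2,0) {};
\node[v,fill=white,label=below:{$(a,\{3\})$}]   (s) at (7.8,0) {};
\draw[thick] (p) -- node[above] {$\hat 1$} (q);
\draw[thick] (q) -- node[above] {$\hat 2$} (r);
\draw[thick] (r) -- node[above] {$\hat 3$} (s);
\end{tikzpicture}
\end{center}
The map that sends $1$ to $2$ and fixes the other states is a morphism of frames.
Equation~\eqref{eq:key} turns it into the simplicial map that folds the first edge
onto the second. Sending $1$ to $3$ instead does not preserve $\sim_a$, and
accordingly \eqref{eq:key} asks for two different images of the vertex $(a,\{1,2\})$.
\end{example}

\section{DEL and task solvability via facets}
\label{sec:del}

The proof of the theorem is complete. We now check that the correspondences for
formulas and updates in~\cite{GLR18} can also be read off~\eqref{eq:F}.

\paragraph{Formulas.}
Epistemic formulas are built from $\AP$ using $\neg$, $\wedge$ and operators $K_a$.
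At a state $s$ of a Kripke model, $p$ holds if $p\in L(s)$, and $K_a\varphi$ holds if
$\varphi$ holds at all $t\sim_a s$. At a facet $X$ of a simplicial model, $p$ holds if
it is in the label of a vertex of $X$, and $K_a\varphi$ holds if $\varphi$ holds at all
facets containing $X_a$. The Boolean connectives have their usual meaning.

\begin{proposition}\label{prop:truth}
A facet $X$ of a simplicial model $M$ satisfies the same formulas in $M$ as in $F(M)$.
A state $s$ of a local proper Kripke model $N$ satisfies the same formulas as the
facet $\hat s$ of $G(N)$.
\end{proposition}

\begin{proof}
By~\eqref{eq:F}, the inductive clauses for $M$ and for $F(M)$ are identical. The second
claim follows from the first and the isomorphism of Step~3.
\end{proof}

\paragraph{Product update.}
A \emph{simplicial action model} $\cA$ is a pure chromatic complex of dimension $n$ with
a formula $\mathsf{pre}(Y)$ for each facet $Y$. Let $F(\cA)$ be its frame of facets, with
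the same preconditions. The simplicial model $M[\cA]$ has as facets the sets
\[
  X\times Y=\{(X_a,Y_a)\mid a\in A\}
  \qquad\text{such that } M,X\models\mathsf{pre}(Y),
\]
and a vertex $(u,v)$ carries the color and label of $u$. The usual product
update~\cite{BMS} $F(M)[F(\cA)]$ has as states the pairs $(X,Y)$ such that
$F(M),X\models\mathsf{pre}(Y)$. Its relations are componentwise, and $(X,Y)$ has
label $L(X)$. In both cases the first projection is a morphism, which we denote
by $\pi$.

\begin{proposition}\label{prop:update}
The map $(X,Y)\mapsto X\times Y$ is an isomorphism $F(M)[F(\cA)]\to F(M[\cA])$ that
identifies $\pi$ with $F(\pi)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:truth} both updates keep the same pairs. The facets $X$ and
$Y$ are the two projections of $X\times Y$, so the map is a bijection and identifies
$\pi$ with $F(\pi)$. Relations and labels agree by~\eqref{eq:F}, since
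$(X\times Y)_a=(X_a,Y_a)$.
\end{proof}

\paragraph{Tasks.}
Let $\cI$ be a simplicial model of inputs, and let $\cA$ and $\cT$ be simplicial action
models describing a protocol and a task. Following~\cite{GLR18}, the task is
\emph{solvable} in $\cA$ if some morphism $\delta:\cI[\cA]\to\cI[\cT]$ satisfies
$\pi\circ\delta=\pi$.

\begin{corollary}
The task $\cT$ is solvable in $\cA$ if and only if some morphism of Kripke models
$f:F(\cI)[F(\cA)]\to F(\cI)[F(\cT)]$ satisfies $\pi\circ f=\pi$.
\end{corollary}

\begin{proof}
Identify these models with $F(\cI[\cA])$ and $F(\cI[\cT])$ by
Proposition~\ref{prop:update}. By Step~2, the morphisms between them are exactly the
$F(\delta)$, and $F(\pi)\circ F(\delta)=F(\pi)$ if and only if $\pi\circ\delta=\pi$.
\end{proof}

\section{Conclusions}

We have derived the equivalence between simplicial models and local proper Kripke
models from one functor and one equation. The proof also separates the roles of the
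hypotheses. Purity in dimension $n$ and the coloring provide the coordinates $X_a$.
Preservation of indistinguishability is what makes~\eqref{eq:key} solvable. Locality
allows labels to be stored on vertices, and properness keeps distinct states from
becoming the same facet. It would be interesting to see how much the same approach
saves for the impure complexes of~\cite{GLR22}, where coordinates are only partially
defined and morphisms of frames are set-valued.

\end{document}
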